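# On Information Functions and the Efficiency They Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P\subset\mathbb R^n$, $n\ge2$, be a closed convex cone with nonempty interior and without lines. A point is to be selected from a compact convex subset of $\mathcal P$ which meets the interior, and is then judged by all information functions at once. Efficiency $1/\kappa(\mathcal P)$ can be guaranteed if the selection is free. Efficiency $1/\lambda(\mathcal P)$ can be guaranteed if the point must maximize one information function fixed in advance. We show that a closed information function and its polar give the same guarantee, that $\kappa(\mathcal P)-1$ is the supremum of the Minkowski asymmetries of the bases of $\mathcal P$, and that both constants are shared by $\mathcal P$ and its dual. Always $\kappa\le\lambda\le n$. The main result is that, for every $n$ and every $\varepsilon>0$, some cone has $\kappa\le12$ and $\lambda>n-\varepsilon$. In contrast, if $\kappa<3$, then $\lambda$ is bounded in terms of $\kappa$ alone.

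**Key Words.** Information functions, polarity, efficiency, scalarization, Minkowski asymmetry.

## 1. Introduction and Summary

An information function on a closed convex cone $\mathcal P$ is a nonnegative, positively homogeneous, superadditive function which is positive on the relative interior of $\mathcal P$. Pukelsheim (Ref. 1) developed the polarity theory of these functions and proposed them as scalar criteria for the ordering $\preceq$ induced by $\mathcal P$. There are many of them, and someone who maximizes one may later be judged by another. We ask which information function is the safest to maximize, and whether maximizing it does as well as any other way of selecting a point.

Throughout, $n\ge2$ and $\mathcal P\subset\mathbb R^n$ is *regular*, i.e., it has nonempty interior and contains no lines. A *feasible set* is a compact convex set $M\subset\mathcal P$ which meets $\operatorname{int}\mathcal P$. The *efficiency* of $x\in M$ is the infimum of $j(x)/\sup_M j$ over all information functions $j$. These functions are isotone and include the nonzero linear functions which are nonnegative on $\mathcal P$. Hence,

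$$x\text{ has efficiency at least }1/\nu\iff y\preceq\nu x,\quad\text{for all }y\in M.\tag{1}$$

Let $\kappa(\mathcal P)$ be the least $\nu$ such that every feasible set contains a point of efficiency at least $1/\nu$. The *loss* $\lambda(j)\in[1,\infty]$ of a closed information function $j$ is the least $\nu$ such that, in every feasible set, every maximizer of $j$ has efficiency at least $1/\nu$. Put $\lambda(\mathcal P)=\inf_j\lambda(j)$, so that $\kappa(\mathcal P)\le\lambda(\mathcal P)$.

In experimental design, $\mathcal P$ consists of the nonnegative definite $s\times s$ matrices. By the equivalence theorem of Kiefer and Wolfowitz (Ref. 2), a maximizer $X$ of the determinant satisfies $\operatorname{tr}X^{-1}Y\le s$ for all feasible $Y$. Thus, it has efficiency at least $1/s$, and no rule can guarantee more. One might expect that every cone carries a criterion which is similarly good, at least roughly. It turns out that this fails by as much as the dimension permits.

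Section 2 identifies the loss as a quantitative form of strict isotonicity. It shows that $\lambda(j^\infty)=\lambda(j)$, that a safest information function exists, and that $\lambda(\mathcal P)\le n$. Section 3 computes $\kappa(\mathcal P)$ from the bases of $\mathcal P$ and bounds $\lambda$ independently of the dimension when $\kappa<3$. Sections 4 and 5 construct cones with

$$\kappa(\mathcal P)\le12,\qquad\lambda(\mathcal P)>n-\varepsilon.$$

On such a cone, every feasible set has a point within a factor 12 of the optimum for all criteria simultaneously. Yet the guarantee of any single criterion is hardly better than $1/n$, which is available on every cone.

Simultaneous efficiency has been studied by Harman (Ref. 3) for orthogonally invariant design criteria, and by Goel and Meyerson (Ref. 4) for symmetric concave functions on the nonnegative orthant. When $M$ is one fixed base of a general cone, Matsumoto and Kimura (Ref. 5, Theorem 1) show that the best $\nu$ in (1) is one plus the Minkowski asymmetry of $M$. Our Theorem 3.1 adds that no feasible set is worse than the bases, and that the resulting constant is self-dual. The closest results on $\lambda$ come from interior-point theory (Ref. 6), since the parameter of a logarithmically homogeneous self-concordant barrier bounds $\lambda(\mathcal P)$ from above. Lower bounds for that parameter, such as those of Refs. 7 and 8, use self-concordance, which an information function need not possess. We know of no earlier comparison of $\kappa$ with $\lambda$.

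As in Ref. 1, $\mathcal P^d$ is the dual cone, and closed means upper semicontinuous. The polar of a positive, positively homogeneous function $\varphi$ on $\operatorname{int}\mathcal P$ is

$$\varphi^\infty(u)=\inf\{\langle x,u\rangle/\varphi(x)\mid x\in\operatorname{int}\mathcal P\},\qquad u\in\mathcal P^d.$$

A closed information function satisfies $j^{\infty\infty}=j$ (Ref. 1, Lemma 3.1). For $x\in\operatorname{int}\mathcal P$ and $y\in\mathcal P$, we write

$$|y|_x=\min\{\mu\ge0\mid y\preceq\mu x\}=\max\{\langle y,v\rangle\mid v\in\mathcal P^d,\ \langle x,v\rangle=1\}.$$

## 2. Loss of an Information Function

A pair $(x,u)\in\mathcal P\times\mathcal P^d$ will be called *$\nu$-balanced* if $\langle x,u\rangle=1$ and

$$\langle y,v\rangle\le\nu\langle y,u\rangle\langle x,v\rangle,\qquad\text{for all }y\in\mathcal P,\ v\in\mathcal P^d.\tag{2}$$

This condition is symmetric in the two cones and forces $x$ and $u$ to be interior points. It says that $|y|_x\le\nu\langle y,u\rangle$ for all $y\in\mathcal P$.

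Its counterpart for a positive, positively homogeneous function $\varphi$ is the growth condition

$$\varphi(x+y)\ge\varphi(x)(1+|y|_x)^{1/\nu},\qquad\text{for all }x\in\operatorname{int}\mathcal P,\ y\in\mathcal P.\tag{3}$$

Equivalently, $\varphi(x')\ge\varphi(x)|x'|_x^{1/\nu}$ whenever $x\preceq x'$.

We say that $u$ *supports* $\varphi$ at $x$ if $\langle x,u\rangle=1$ and $\varphi\le\varphi(x)\langle\cdot,u\rangle$. For an information function $j$, these vectors are the supergradients of $\log j$ at $x$.

**Lemma 2.1.** For a closed information function $j$ and $\nu\ge1$, the following are equivalent:

(a) $\lambda(j)\le\nu$;

(b) on every feasible line segment on which $j$ has a unique maximizer, this maximizer has efficiency at least $1/\nu$;

(c) $(x,u)$ is $\nu$-balanced whenever $u$ supports $j$ at $x\in\operatorname{int}\mathcal P$;

(d) $j$ satisfies (3).

**Proof.** Clearly, (a) implies (b). Assume (b), and let $u$ support $j$ at $x$. If $y\in\mathcal P$ and $\langle y,u\rangle<1$, then $x$ is the only maximizer of $j$ on the segment $[x,y]$. Hence, $y\preceq\nu x$, and scaling $y$ gives (c).

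Assume (c), and let $u_\tau$ support $j$ at $x+\tau y$. For almost all $\tau>0$,

$$\frac{d}{d\tau}\log j(x+\tau y)=\langle y,u_\tau\rangle\ge\frac{|y|_{x+\tau y}}{\nu}=\frac{|y|_x}{\nu(1+\tau|y|_x)}.$$

Integration over $[0,1]$ gives (d). Only one balanced supporting vector at each point is needed here.

Now let $\varphi$ be any positive, positively homogeneous function satisfying (3), concave or not. If $u$ supports $\varphi$ at $x$, then

$$1+\tau\langle y,u\rangle\ge(1+\tau|y|_x)^{1/\nu},\qquad\tau>0,$$

and letting $\tau\downarrow0$ shows that $(x,u)$ is $\nu$-balanced. Moreover, $\varphi$ tends to 0 at the boundary of $\mathcal P$. Indeed, all points $x$ of a bounded set satisfy $x\preceq e$ for some $e\in\operatorname{int}\mathcal P$. Then $\varphi(x)\le\varphi(e)|e|_x^{-1/\nu}$, and $|e|_x\to\infty$ as $x$ approaches the boundary.

Under (d), the isotone function $j$ therefore vanishes on the boundary, and a maximizer $x$ of $j$ over a feasible set $M$ is interior. By Theorem 27.4 of Ref. 9, some $u$ supporting $j$ at $x$ has $\langle y,u\rangle\le1$ on $M$. Since $(x,u)$ is $\nu$-balanced, $y\preceq\nu x$ on $M$. This proves (a). $\square$

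Polarity supplies concavity at no cost.

**Lemma 2.2.** If a positive, positively homogeneous function $\varphi$ on $\operatorname{int}\mathcal P$ satisfies (3), then $\varphi^\infty$ is a closed information function on $\mathcal P^d$ with $\lambda(\varphi^\infty)\le\nu$.

**Proof.** Being an infimum of nonnegative linear functions, $\varphi^\infty$ is nonnegative, closed, homogeneous, and superadditive. Since $\varphi$ is isotone, $\varphi(y)\le|y|_x\varphi(x)$; hence, $\varphi$ is continuous. It also tends to 0 at the boundary.

For $u\in\operatorname{int}\mathcal P^d$, the function $\varphi$ thus attains its maximum over $\{\langle\cdot,u\rangle=1\}$ at an interior point $x$. Then $\varphi^\infty(u)=1/\varphi(x)>0$, the vector $u$ supports $\varphi$ at $x$, and $x$ supports $\varphi^\infty$ at $u$. By the preceding proof, $(x,u)$ is $\nu$-balanced. As (2) is symmetric, the integration in that proof, carried out in $\mathcal P^d$, shows that $\varphi^\infty$ satisfies (3). $\square$

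**Theorem 2.1.** Every closed information function $j$ on a regular cone $\mathcal P\subset\mathbb R^n$ has $\lambda(j^\infty)=\lambda(j)$. Moreover,

$$\lambda(\mathcal P)=\lambda(\mathcal P^d)\le n,$$

and the infimum defining $\lambda(\mathcal P)$ is attained.

**Proof.** The equalities follow from Lemmas 2.1 and 2.2 and from $j^{\infty\infty}=j$.

For the bound, we use the characteristic function of Koszul and Vinberg (Ref. 10). Put

$$\varphi(x)=\Big(\int_{\mathcal P^d}\exp(-\langle x,v\rangle)\,dv\Big)^{-1/n}.$$

Integration along rays shows that $u=\nabla\log\varphi(x)$ is the centroid of the $(n-1)$-dimensional body $B=\{v\in\mathcal P^d\mid\langle x,v\rangle=1\}$. The Minkowski–Radon inclusion $B-u\subset-(n-1)(B-u)$ (see Ref. 11) gives $nu-v\in\mathcal P^d$ for all $v\in B$. Thus, $(x,u)$ is $n$-balanced. Integration as before gives (3) with $\nu=n$, and Lemma 2.2 applies.

Finally, let $\lambda(j_i)\to\lambda(\mathcal P)$, with all $j_i$ equal to 1 at a fixed interior point. The inequalities $j_i(y)\le|y|_xj_i(x)$ make the functions $\log j_i$ locally bounded and equicontinuous. A subsequence converges on $\operatorname{int}\mathcal P$, and the limit $\varphi$ of the $j_i$ satisfies (3) with $\nu=\lambda(\mathcal P)$. By Lemma 2.2, $\varphi^{\infty\infty}$ attains the infimum. $\square$

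The same integration applies to $\exp(-F/\nu)$ when $F$ is a $\nu$-logarithmically homogeneous self-concordant barrier. Such a barrier satisfies $|y|_x\le(F''(x)[y,y])^{1/2}\le-F'(x)[y]$ for $y\in\mathcal P$ (Ref. 6, Chapter 2), whence $\lambda(\mathcal P)\le\nu$.

## 3. Points of Guaranteed Efficiency

The bases of $\mathcal P$ are the sets $B_u=\{y\in\mathcal P\mid\langle y,u\rangle=1\}$, where $u\in\operatorname{int}\mathcal P^d$. The Minkowski asymmetry $\operatorname{as}(B)$ of a convex body $B$ is the least $\sigma>0$ such that $B-x\subset-\sigma(B-x)$ for some $x\in B$. It is at least 1.

**Lemma 3.1.** The following are equivalent:

(a) every feasible set contains a point of efficiency at least $1/\nu$;

(b) every $u\in\operatorname{int}\mathcal P^d$ belongs to a $\nu$-balanced pair;

(c) every $x\in\operatorname{int}\mathcal P$ belongs to a $\nu$-balanced pair.

**Proof.** Applied to $M=B_u$, (a) gives (b).

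Assume (c), and first let $M\subset\operatorname{int}\mathcal P$. For $x\in M$, let $U(x)$ be the set of $u$ such that $(x,u)$ is $\nu$-balanced. These sets are nonempty and convex, lie in one compact convex set $K$, and form a closed graph. Kakutani's theorem (Ref. 12) yields a fixed point $(x,u)$ of the correspondence

$$(x,u)\mapsto\big(\operatorname{argmax}_M\langle\cdot,u\rangle\big)\times U(x)$$

on $M\times K$. Then $\langle y,u\rangle\le1$, and so $y\preceq\nu x$, for all $y\in M$. For general $M$, apply this to $M+\tau e$, with $e$ interior, and let $\tau\downarrow0$.

Thus, (c) implies (a), and (a) implies (b). The implication from (c) to (b), applied to $\mathcal P^d$, is the implication from (b) to (c) for $\mathcal P$. $\square$

For $x,y\in B_u$ and $\nu>1$, one has $y\preceq\nu x$ exactly when $(\nu x-y)/(\nu-1)\in B_u$; this is the observation used in Ref. 5. We have therefore proved the following theorem.

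**Theorem 3.1.** Every regular cone satisfies

$$\kappa(\mathcal P)=\kappa(\mathcal P^d)=1+\sup\{\operatorname{as}(B_u)\mid u\in\operatorname{int}\mathcal P^d\}.$$

So $\kappa$ requires a balanced partner $u$ for each $x$, whereas $\lambda$ requires partners which are supergradients of a single function. When $\kappa$ is small, the additional requirement has a bounded price.

**Theorem 3.2.** If a regular cone has $\kappa=\kappa(\mathcal P)<3$, then

$$\lambda(\mathcal P)\le\kappa Q^6,\qquad\text{where }Q=2\kappa/(3-\kappa).$$

**Proof.** Since $\kappa\ge2$, we have $Q\ge4$. Fix $e\in\operatorname{int}\mathcal P$. The function $\psi(x)=|x|_e/|e|_x$ is isotone, with $\psi(x)\le|x|_e^2$ and $\psi(ce)=c^2$. We first show that interior points $x\preceq y$ satisfy

$$|y|_x\le Q^3\psi(y)/\psi(x).\tag{4}$$

Put

$$p=|y|_e/|x|_e\ge1,\qquad q=|e|_x/|e|_y\ge1,\qquad m=1/|e|_y,$$

and write $|y|_x=\gamma^3pq$. We must show that $\gamma\le Q$, and may assume $\gamma>1$. Choose $v_1,v_2,v_3\in\mathcal P^d$ with $\langle e,v_i\rangle=1$ and

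$$\langle x,v_1\rangle=|x|_e,\qquad\langle y,v_2\rangle=|y|_x\langle x,v_2\rangle,\qquad\langle y,v_3\rangle=m.$$

From $\langle x,v_2\rangle\ge m/q$, we get $p|x|_e\ge\langle y,v_2\rangle\ge\gamma^3pm$. Consequently, the points $y_1=x$, $y_2=y/(p\gamma)$, $y_3=\gamma me$ satisfy

$$\langle y_k,v_i\rangle\le\gamma^{-1}\langle y_i,v_i\rangle,\qquad k\ne i.$$

Their convex hull contains a point $\sum\pi_ky_k$ of efficiency at least $1/\kappa$. Choose $i$ with $\pi_i\le1/3$. Pairing $y_i\preceq\kappa\sum\pi_ky_k$ with $v_i$ gives $1\le\kappa(1+2/\gamma)/3$. This proves (4).

Put $\nu=\kappa Q^6$. To a chain $ce=x_0\preceq x_1\preceq\dots\preceq x_r=x$, with $c>0$, assign the length

$$L=\sum_i\log|x_i|_{x_{i-1}}.$$

Inserting points on the segments of the chain does not decrease $L$. After such insertions, the chain splits into pieces $x_a\preceq\dots\preceq x_b$ with $|x_b|_{x_a}=Q^6$, followed by one piece with $|x_b|_{x_a}\le Q^6$. If $(x_a,u)$ is $\kappa$-balanced, the length of a piece is at most

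$$\sum_{i=a+1}^b|x_i-x_{i-1}|_{x_a}\le\kappa\langle x_b-x_a,u\rangle\le\nu.$$

By (4), each complete piece multiplies $\psi$ by at least $Q^3\ge64$. There are thus at most $\log(|x|_e/c)$ complete pieces, and

$$L\le\nu\big(1+\log(|x|_e/c)\big).$$

Now imitate the construction of a potential in Ref. 9, Theorem 24.8. Let $\varphi(x)$ be the supremum of $c\exp(L/\nu)$ over all $c>0$ and all chains from $ce$ to $x$. It is finite, positive, and homogeneous, and appending one step to a chain proves (3). Lemma 2.2 and Theorem 2.1 complete the proof. $\square$

The two constants agree on the classical cones. For nonnegative definite $s\times s$ matrices, testing (2) on matrices of rank one shows that $(X,U)$ is $\nu$-balanced exactly when

$$\operatorname{tr}XU=1,\qquad X^{-1}\preceq\nu U.$$

This forces $\nu\ge s$, with equality only for $U=X^{-1}/s$. Hence, $\kappa=\lambda=s$, and the safest information functions are precisely the positive multiples of $\det^{1/s}$.

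On $\mathbb R^n_+$, the condition reads $\nu x_iu_i\ge1$ for all $i$. Here $\kappa=\lambda=n$, and the geometric mean is the unique safest function up to a factor. In view of Theorem 2.1, this uniqueness accounts for the self-polarity of the geometric mean noted in Ref. 1.

## 4. Cones Built from Geometric Means

Fix an integer $N\ge1$ and a number $R\ge2$. Choose $\beta\in(0,1/10]$ so small that

$$(2R-1)^{1-5\beta}(2R)^{-\beta}>2R-2,\tag{5}$$

and put

$$\delta=\frac1{22(2N+1)},\qquad\theta=\beta^N\delta^2,\qquad\eta_l=\Big(\frac{2^{-N}\theta}{24}\Big)^{N-l}.$$

Further constants $\alpha_l\in(0,\beta]$ and $\theta_l\in(0,1]$, for $1\le l<N$, will be selected after Lemma 4.1.

The coordinates of $\mathbb R^{2N+1}$ are $t,w_1,z_1,\dots,w_N,z_N$, where $w_l$ and $z_l$ have *level* $l$. The only *slack* of level 0 is $a_0=t$. The slacks of level $l\ge1$ are

$$a_l=s_l-w_l,\qquad b_l=s_l+w_l,\qquad c_l=g_l-z_l,\qquad d_l=g_l+z_l.$$

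Here $s_1=g_1=t$ and $h_1=c_1$, and recursively

$$\begin{aligned}
s_{l+1}&=a_l^{1-\alpha_l}h_l^{\alpha_l},\\
g_{l+1}&=a_l^{1-5\beta}(b_lc_ld_lg_lh_l)^\beta,\\
h_{l+1}&=c_{l+1}+\theta_l^{-\beta}a_l^{1-5\beta}(b_lc_ld_lh_l^2)^\beta.
\end{aligned}$$

Let $D_l$ be the set on which all slacks of level at most $l$ are positive. A weighted geometric mean of positive concave functions is concave. By induction, $D_l$ is therefore an open convex cone, on which the functions above with index at most $l$ are positive, concave, and homogeneous of degree one. The ratios $\rho_l=h_l/g_l$ obey

$$\rho_1=c_1/g_1,\qquad\rho_{l+1}=c_{l+1}/g_{l+1}+(\rho_l/\theta_l)^\beta.\tag{6}$$

We add one constraint for each $1\le l<N$. Starting from $S_{l,l+1}=s_{l+1}$ and $G_{l,l+1}=g_{l+1}$, put

$$S_{l,m+1}=S_{lm}^{1-\alpha_m}G_{lm}^{\alpha_m},\qquad G_{l,m+1}=S_{lm}^{1-4\beta}G_{lm}^{4\beta},\qquad l<m<N.\tag{7}$$

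These functions are weighted geometric means of $a_l,b_l,c_l,d_l,g_l,h_l$. The exponent of $a_l$ is at least $1/2$, and that of $h_l$ lies in $[\alpha_l,\beta]$. Let $\hat S_{lm}$ and $\hat G_{lm}$ arise on replacing $h_l$ by $g_l$. Thus,

$$S_{lm}/\hat S_{lm}\ \text{ and }\ G_{lm}/\hat G_{lm}\ \text{ are powers of }\rho_l\text{ with exponents in }[\alpha_l,\beta].\tag{8}$$

On $D_l$, define

$$r_l=\sum_{m>l}\Big(\frac{w_m^2}{\hat S_{lm}^2}+\frac{z_m^2}{\hat G_{lm}^2}\Big),\qquad k_l=a_l(\eta_l^2-r_l).$$

The functions $\hat S_{lm}^2/a_l$ and $\hat G_{lm}^2/a_l$ are again weighted geometric means. The square of a linear function divided by a positive concave function is convex. Hence, $k_l$ is concave and homogeneous.

Let $\mathcal P_N$ be the closure of the open convex cone

$$D=\{x\in D_N\mid k_l(x)>0\text{ for }1\le l<N\}.$$

The set $D$ contains $(1,0,\dots,0)$, and its section $t=1$ is bounded, by induction on the levels. So $\mathcal P_N$ is regular, with interior $D$.

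The purpose of the construction is that only a few constraints matter near any one point. If $\rho_l$ is small, then $z_l$ is close to a geometric mean involving all earlier slacks, and the constraint $c_l>0$ controls those slacks. If $\rho_l$ is not small, then $k_l>0$ implies all later constraints.

**Lemma 4.1.** Let $1\le l<N$.

(a) If $x\in D_l$ has $k_l>0$ and $\rho_l\ge\theta/24$, then $x\in D_N$, and $k_m(x)>0$ for $l<m<N$.

(b) If $\theta_l$ is sufficiently small, then every $x\in D_N$ with $\rho_l\le\theta_l$ has $k_l>0$. The required smallness does not depend on the constants $\alpha_m,\theta_m$ with $m<l$.

**Proof.** (a) Put $\xi=\theta/24$. By (8), $S_{lm}\ge\xi\hat S_{lm}$ and $G_{lm}\ge\xi\hat G_{lm}$. Since $r_l<\eta_l^2$, it follows that

$$|w_m|\le2^{-N}S_{lm},\qquad|z_m|\le2^{-N}G_{lm},\qquad m>l.$$

We claim that $s_m\ge2^{l+1-m}S_{lm}$ and $g_m\ge2^{l+1-m}G_{lm}$. This holds for $m=l+1$. If it holds for $m$, then

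$$a_m,b_m\ge2^{l-m}S_{lm},\qquad c_m,d_m,g_m,h_m\ge2^{l-m}G_{lm},$$

and (7) gives it for $m+1$. In particular, $x\in D_N$.

The same inequalities and (7) yield, for $l<m<i$,

$$\hat S_{mi}\ge2^{-N}S_{li}\ge2^{-N}\xi\hat S_{li},$$

and likewise for $\hat G_{mi}$. Therefore,

$$r_m\le(2^{-N}\xi)^{-2}r_l<\eta_{l+1}^2\le\eta_m^2.$$

(b) By (6), $\rho_{l+1}\le3$ and $\rho_{m+1}\le2+(\rho_m/\theta_m)^\beta$. So all $\rho_m$ with $m>l$ are bounded by a number $K\ge3$ which depends only on $N$, $\beta$, and $\theta_{l+1},\dots,\theta_{N-1}$. We have

$$a_m,b_m\le2s_m,\qquad c_m,d_m\le2g_m,\qquad h_m\le Kg_m.$$

Induction with (7) gives $|w_m|\le s_m\le K^NS_{lm}$ and $|z_m|\le g_m\le K^NG_{lm}$. By (8),

$$r_l\le2NK^{2N}\theta_l^{2\alpha_l},$$

which is less than $\eta_l^2$ when $\theta_l$ is small. $\square$

We now fix the remaining constants, together with auxiliary numbers $\gamma_l$ and positive integers $T_l$. Set $\gamma_N=2$ and $T_N=1$. For $l=N-1,\dots,1$, in this order, choose $\alpha_l\in(0,\beta]$ with

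$$(2R-1)^{1-\alpha_l}>2R-1-R^{1-T_{l+1}}.\tag{9}$$

Then choose $\theta_l\le1$ as in Lemma 4.1(b). Finally, define $\gamma_l$ and choose a multiple $T_l$ of $T_{l+1}$ so that

$$\gamma_l=\theta_l(\gamma_{l+1}/2)^{1/\beta}\le\theta_l,\qquad2^{T_l}\ge4/\gamma_l.\tag{10}$$

We also need an estimate which does not deteriorate with the depth of the nesting. Given $x,y\in D$ and one of our positive concave functions $f$, write

$$\omega_f=\langle y,\nabla f(x)\rangle/f(x),\qquad\tau_f=f(y)/f(x).$$

Concavity and homogeneity give $0<\tau_f\le\omega_f$.

**Lemma 4.2.** Let $f$ be a slack of level $l+1$, or the function $k_l$. Let $x,y\in D$ and $\mu>0$, and suppose that $x-y/\mu'\in D_l$ for all $\mu'>\mu$. Then, for all $\mu'>\mu$,

$$\frac{f(x-y/\mu')}{f(x)}\ge1-\frac{\tau_f}{\mu'}-\frac{\omega_f-\tau_f}{\mu'-\mu}.\tag{11}$$

In particular, $f(x-y/\mu')>0$ whenever $\mu'>\mu+\omega_f$.

**Proof.** Substitute $x+\zeta y$ into the defining formulas, using principal powers. We claim that each of the concave homogeneous functions $\phi$ of the construction becomes holomorphic for $\operatorname{Im}\zeta>0$, with

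$$\operatorname{Im}\phi(x+\zeta y)\ge\phi(y)\operatorname{Im}\zeta.$$

Linear functions satisfy this with equality, and sums and positive multiples preserve it. Weighted geometric means preserve it because $\log\sin$ is concave on $(0,\pi)$, so that

$$\operatorname{Im}\prod\phi_i^{p_i}\ge\prod(\operatorname{Im}\phi_i)^{p_i}$$

for numbers $\phi_i$ in the upper half-plane. The terms $-w^2/\phi$ in $k_l$ satisfy it because

$$(\operatorname{Im}w)^2-\operatorname{Im}\phi\cdot\operatorname{Im}(w^2/\phi)=|\phi|^2\big(\operatorname{Im}(w/\phi)\big)^2\ge0.$$

This proves the claim.

By hypothesis, $F(\zeta)=f(x+\zeta y)$ continues analytically, with real values, across $(-1/\mu,\infty)$. Nevanlinna's representation of such functions (Ref. 13, Chapter II) can be written as

$$F(\zeta)=F(0)+b\zeta+\int_{(0,\mu]}\frac{\zeta}{1+\sigma\zeta}\,d\pi(\sigma),$$

where $\pi$ is a finite nonnegative measure. Dividing by $\zeta$ and letting $\zeta\to+\infty$ gives $b=f(y)$. Differentiating at 0 then shows that $\pi$ has mass $f(x)(\omega_f-\tau_f)$. Setting $\zeta=-1/\mu'$ proves (11). $\square$

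## 5. Separation of the Two Guarantees

**Lemma 5.1.** The cone $\mathcal P_N$ satisfies $\kappa(\mathcal P_N)\le12$.

**Proof.** We verify condition (c) of Lemma 3.1. Fix $x\in D$. Let $l$ be the largest index with $\rho_l(x)<\theta$, or let $l=0$ if there is none. Let $\mathcal F$ consist of $t$, the slacks of levels $l$ and $l+1$, and $k_l,k_{l+1}$, as far as these are defined. It has at most 11 members. Put

$$u=|\mathcal F|^{-1}\sum_{f\in\mathcal F}\nabla\log f(x).$$

Then $u\in\mathcal P_N^d$ and $\langle x,u\rangle=1$. By homogeneity and continuity, $(x,u)$ is 12-balanced once we show that

$$y\in D,\quad\sum_{f\in\mathcal F}\omega_f=1\quad\Longrightarrow\quad x'=x-\tfrac{11}{12}y\in D.\tag{12}$$

First we treat the slacks of level less than $l$, assuming $l\ge2$. Since $g_l-c_l$ is linear, (6) gives

$$\omega_{g_l}-\tau_{g_l}=\frac{c_l(x)}{g_l(x)}(\omega_{c_l}-\tau_{c_l})\le\rho_l(x)<\theta.$$

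Unfolding the recursion expresses $g_l$ as a weighted geometric mean $\prod f^{p_f}$ of $t$ and of all $a_m,b_m,c_m,d_m,h_m$ with $1\le m<l$. Every weight is at least $\beta^N$. Hence,

$$\sum p_f(\omega_f-\tau_f)+\Big(\sum p_f\tau_f-\prod\tau_f^{p_f}\Big)<\beta^N\delta^2.$$

The expression in large parentheses is at least $\beta^N(\sqrt{\tau_f}-\sqrt{\tau_t})^2$ for each factor $f\ne t$. To see this, move weight $\beta^N$ from each of $\tau_f,\tau_t$ to $\sqrt{\tau_f\tau_t}$, and apply the inequality of the arithmetic and geometric means. Since $\tau_t=\omega_t\le1$, every factor therefore satisfies

$$\omega_f-\tau_f\le\delta^2,\qquad\tau_f\le\omega_t+3\delta.$$

Put $\mu_m=\omega_t+(2m+3)\delta\le2$, for $0\le m<l$. We claim that $x-y/\mu'\in D_m$ for all $\mu'>\mu_m$. This is clear for $m=0$. If it holds for $m-1$, apply (11) to a slack of level $m$, with $\mu=\mu_{m-1}$. For $\mu'>\mu_m$, the right side is at least

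$$1-\frac{\mu_{m-1}}{\mu_m}-\frac{\delta^2}{2\delta}\ge\delta-\frac\delta2>0.$$

The claim follows. Thus, $t$ and all slacks of level less than $l$ are positive at $x-y/\mu'$ for $\mu'>\omega_t+1/22$. For $l\le1$, this conclusion is immediate.

Next, apply the last assertion of Lemma 4.2 to the remaining members of $\mathcal F$, taking the slacks in order of level and then $k_l,k_{l+1}$. Each application raises the threshold by $\omega_f$. Hence, all members of $\mathcal F$ and all earlier slacks are positive at $x-y/\mu'$ for $\mu'>23/22$. In particular, they are positive at $x'$.

It remains to check the other constraints. Put $l'=\min\{l+1,N\}$. We have

$$x'=\tfrac1{24}x+\tfrac{23}{24}\big(x-\tfrac{22}{23}y\big),$$

and the point in parentheses lies in $\operatorname{cl}D_{l'}$. Every positive, concave, homogeneous function $f$ on $D_{l'}$ thus satisfies $f(x)/24\le f(x')\le f(x)$. Accordingly, the ratios $\rho_m$ with $m\le l'$ change by a factor of at most 24 between $x$ and $x'$.

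If $l+1<N$, then $\rho_{l+1}(x')\ge\theta/24$, by the choice of $l$. Lemma 4.1(a) now gives $x'\in D_N$ and $k_m(x')>0$ for $m>l+1$. If $l+1\ge N$, then $x'\in D_N$ is already known.

Finally, if $l\ge1$, then $\rho_l(x')\le24\theta\le1$. By (6) and downward induction, $\rho_m(x')\le\theta_m$ for all $1\le m<l$. Lemma 4.1(b) gives $k_m(x')>0$ for these $m$. This establishes (12). $\square$

For the lower bound, we follow a path from a point to a multiple of itself. Each coordinate in turn forces the information function to grow, while homogeneity limits the total growth.

**Lemma 5.2.** The cone $\mathcal P_N$ and its section $\mathcal P_N'=\mathcal P_N\cap\{z_N=0\}\subset\mathbb R^{2N}$ satisfy

$$\lambda(\mathcal P_N)\ge\frac{2N+1}{1+(3N+1)/\log_2R},\qquad\lambda(\mathcal P_N')\ge\frac{2N}{1+(3N+1)/\log_2R}.$$

**Proof.** Let $j$ be a closed information function on $\mathcal P_N$ with finite loss $\nu$, and put $\Phi=\log j$. Call a passage from $x\in D$ to $x'\in D$ a *move* if $2x'-x\in\mathcal P_N$ and some slack is multiplied by $R$. Slacks are isotone and homogeneous, so that $|x'|_x\ge R$. Condition (3), applied to $x\preceq2x'$, gives

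$$\Phi(x')-\Phi(x)\ge\nu^{-1}\log R-\log2,\qquad\text{for every move.}\tag{13}$$

We shall use the following membership test.

(∗) A point of $D_l$ lies in $D$ if its coordinates of level greater than $l$ vanish and $\rho_m\le\gamma_m$ for $1\le m<l$.

Indeed, the later slacks then equal $s_m$ or $g_m$, and $r_m=0$ for $m\ge l$. The constraints $k_m>0$ with $m<l$ follow from (10) and Lemma 4.1(b).

Let $E_l$ consist of the points of $D_l$ whose coordinates of level greater than $l$ vanish and which have $\rho_m\le\gamma_m$ for $1\le m\le l$. For $x\in E_l$, $l\ge1$, let $x[i]$ arise from $x$ by changing only $w_l$, so as to multiply $a_l$ by $R^i$. We define $x[i]$ only when $R^ia_l(x)\le s_l(x)$; it then lies in $E_l$. For $x$ in $E_0$, the positive $t$-axis, put $x[i]=R^ix$.

Set $T_0=T_1$ and

$$A_l=(2(N-l)+1)\nu^{-1}\log R-(3(N-l)+1)\log2.$$

We prove by downward induction on $l$ that

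$$\Phi(x[T_l])-\Phi(x)\ge T_lA_l,\qquad\text{whenever }x\in E_l\text{ and }x[T_l]\text{ is defined.}\tag{14}$$

For $l=N$, the point $2x[1]-x$ has $a_N>0$ and $b_N\ge s_N/R>0$. By (∗), the passage from $x$ to $x[1]$ is a move. Thus, (14) follows from (13).

Let $l<N$, and put $T=T_{l+1}$. Since $T$ divides $T_l$, it suffices to prove (14) with $T$ in place of $T_l$. Write $x_i=x[i]$, for $0\le i\le T$. Obtain $y_i$ from $x_i$, and then $y_i'$ from $y_i$, by setting respectively

$$w_{l+1}=(1-R^{-i})s_{l+1}(x_i),\qquad z_{l+1}=(1-R^{-1})g_{l+1}(x_i).$$

These points lie in $D$, by (∗). We claim that

$$x=y_0\to y_1'\to y_1\to\dots\to y_T'\to y_T\tag{15}$$

consists of $2T$ moves.

The passage $y_i'\to y_i$ multiplies $c_{l+1}$ by $R$. The point $2y_i-y_i'$ differs from $y_i'$ only in the sign of $z_{l+1}$, so it lies in $D$ by (∗).

The passage $y_{i-1}\to y_i'$ multiplies $a_l$ by $R$. Put

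$$p=2y_i'-y_{i-1},\qquad\sigma=s_{l+1}(x_{i-1}),\qquad\chi=g_{l+1}(x_{i-1}).$$

From $\sigma\le s_{l+1}(x_i)\le R\sigma$ and $g_{l+1}(x_i)\le R\chi$, we obtain

$$0\le w_{l+1}(p)\le(2R-1-R^{1-T})\sigma,\qquad0\le z_{l+1}(p)\le(2R-2)\chi.$$

Furthermore, $a_l(p)=(2R-1)a_l(x_{i-1})$. If $l\ge1$, then

$$b_l(p)\ge s_l/R\ge b_l(x_{i-1})/(2R),$$

while $c_l,d_l,g_l,h_l$ are unchanged. Therefore,

$$s_{l+1}(p)=(2R-1)^{1-\alpha_l}\sigma,\qquad g_{l+1}(p)\ge(2R-1)^{1-5\beta}(2R)^{-\beta}\chi.$$

By (5) and (9), $p\in D_{l+1}$. For $l=0$, the same conclusion holds since $s_1=g_1=t$. Now (∗) gives $p\in D$, and the claim is proved.

It remains to get from $y_T$ to $x_T$. Put $\gamma=\gamma_{l+1}$, and obtain $q$ from $y_T$ by setting $z_{l+1}=(1-\gamma/2)g_{l+1}$. By (6) and (10), $q\in E_{l+1}$. Also, $R^Ta_{l+1}(q)=s_{l+1}(q)$. Hence, the point $q[T]$, formed at level $l+1$, is defined and has $w_{l+1}=0$. By induction,

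$$\Phi(q[T])-\Phi(q)\ge TA_{l+1}.$$

Setting $z_{l+1}=g_{l+1}$ in $y_T$ gives a point of $\mathcal P_N$, by (∗) and closure. It follows that $(\gamma/2)y_T\preceq q$. Likewise, $2x_T-q[T]\in D$, since this point differs from $q[T]$ only in the sign of $z_{l+1}$. The passages $y_T\to q$ and $q[T]\to x_T$ therefore lower $\Phi$ by at most $\log(4/\gamma)\le T\log2$ in total. Combining this with (13) and (15) gives

$$\Phi(x_T)-\Phi(x)\ge2T(\nu^{-1}\log R-\log2)+TA_{l+1}-T\log2=TA_l.$$

This completes the induction.

For $l=0$, the left side of (14) equals $T_0\log R$. Thus, $A_0\le\log R$, which is the first assertion.

For $\mathcal P_N'$, use the same argument with $y_i'=y_i$ at $l=N-1$. Since $\gamma_N=2$, one has $q=y_T$ at that level, and all points used have $z_N=0$. Only $T$ moves remain in (15) at that level. Hence, the coefficient $2N+1$ in $A_0$ is replaced by $2N$. $\square$

Together, the two lemmas give the main result.

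**Theorem 5.1.** For every $n\ge2$ and every $\varepsilon\in(0,1)$, there is a regular cone $\mathcal P\subset\mathbb R^n$ with

$$\kappa(\mathcal P)\le12,\qquad n-\varepsilon<\lambda(\mathcal P)\le n.$$

Thus, every feasible subset of $\mathcal P$ has a point of efficiency at least $1/12$. Yet, for every closed information function $j$ on $\mathcal P$, there is a feasible line segment on which $j$ has a unique maximizer, and this maximizer has efficiency less than $1/(n-\varepsilon)$. The dual cone has the same properties.

**Proof.** Take $\mathcal P=\mathcal P_N$ if $n=2N+1$, and $\mathcal P=\mathcal P_N'$ if $n=2N$. Choose $R$ so large that the bound of Lemma 5.2 exceeds $n-\varepsilon$.

The hyperplane $z_N=0$ meets $D$, so the interior of $\mathcal P_N'$ is $D\cap\{z_N=0\}$. Restricting the linear forms $u$ of Lemma 5.1 to this hyperplane gives $\kappa(\mathcal P_N')\le12$ as well. The remaining assertions follow from Lemma 2.1 and Theorems 2.1 and 3.1. $\square$

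The lower bound on $\lambda$ cannot be improved beyond $n$, by Theorem 2.1. The constant 12 has not been optimized, but Theorem 3.2 shows that no number below 3 can replace it. The exact value of $\kappa$ at which a dimension-free bound on $\lambda$ ceases to exist thus lies between 3 and 12, and we have not determined it.
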